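# The Boundaries of the Multi-scale Phase Diagram: Epoch-wise Double Descent Lies Below the Model-wise Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear teacher-student model of Pezeshki et al. (2021), training traces a curve in the plane of two order parameters: the alignment $R$ with the teacher and the student's norm $Q$. We ask which points of this plane gradient flow can reach when the feature scales are arbitrary, and we determine the region exactly in the high-dimensional limit. Its upper boundary is the under-parameterized branch of the *model-wise* double descent curve. A student stopped at alignment $p/d$ is, on average, never worse than least squares on $p$ of the $d$ features. This inequality is sharp and holds at finite sample size with no error term. The lower boundary is the trajectory of the single-scale student, so no second descent can asymptotically improve on whitening followed by early stopping. Two scales suffice to reach every point in between. Neither bound assumes anything about the condition number. The lower bound rests on a separate result: among limiting sample covariance spectra, the Marchenko–Pastur law minimizes every ratio of an upper to a lower quantile.

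## 1 Introduction

Test error can be non-monotone in the size of a model (Belkin et al., 2019) and in the duration of its training. Nakkiran et al. (2019) proposed that these *model-wise* and *epoch-wise* effects have one cause, an effective complexity that grows during training. Later analyses explained the epoch-wise effect by features being learned at different speeds (Heckel & Yilmaz, 2021; Stephenson & Lee, 2021; Pezeshki et al., 2021).

Pezeshki et al. (2021) encode these speeds in a modulation matrix $F$ and summarize the student by two numbers, $R$ and $Q$. Their phase diagram shows the trajectories of a few two-scale matrices in the $RQ$-plane. With more scales, trajectories can have many descents (Bodin & Macris, 2023). This raises a question about the diagram itself: *as $F$ ranges over all matrices, what region do the trajectories sweep out?*

The answer makes the link between the two kinds of double descent quantitative. Specifically,

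- We prove that the model-wise curve is a sharp ceiling for every epoch-wise curve, at finite $n$ and $d$, when model size is identified with $dR$. (Theorem 2.1)
- We prove that in high dimensions the trajectory of $F=I$ is a floor, uniformly over $F$, and that two-scale matrices fill the region between floor and ceiling. (Theorem 2.2)
- We show that anisotropy can only spread out a limiting sample covariance spectrum on the logarithmic scale. (Theorem 2.3)
- We find the sample size at which training can no longer be worse than initialization, and we identify the best $F$ for early stopping at every noise level. (Section 3)

## 2 Analytical Results

**Notation.** Functions of symmetric matrices act on eigenvalues. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the trace norm. For $t,\lambda\ge0$, let
$$f_t(\lambda):=e^{-t\lambda},\qquad h_t(\lambda):=1-e^{-t\lambda},\qquad g_t(\lambda):=h_t(\lambda)/\lambda,\qquad g_t(0):=t .$$

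### 2.1 A Teacher-Student Setup

We use the model of Pezeshki et al. (2021), in continuous time and without weight decay.

**Teacher:** Labels are $y=z^TW+\epsilon$, where $z\sim\mathcal N(0,I_d/d)$, $W\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2)$ are independent.

**Student:** The student observes $x=F^Tz$ and predicts $x^T\hat W$. The matrix $F$ is deterministic and invertible, with singular values $\sigma_1\ge\dots\ge\sigma_d$. The covariance of $x$ is $\Sigma:=F^TF/d$. We call $F$ *bipartite with $p$ fast features* if $\sigma_1=\sigma_p$ and $\sigma_{p+1}=\sigma_d$, and we put $\kappa:=\sigma_1/\sigma_d$.

**Learning paradigm:** Given $n$ examples $(X,y)$, gradient flow $\partial_t\hat W_t=X^T(y-X\hat W_t)$ started at zero gives $\hat W_t=g_t(X^TX)X^Ty$.

**Macroscopic variables:** Averaging over the teacher and the label noise, define
$$R(t):=\tfrac1d\,\mathbb E[W^TF\hat W_t\mid X],\qquad Q(t):=\tfrac1d\,\mathbb E[\|F\hat W_t\|^2\mid X].$$
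The generalization error is $\mathcal L_G=\frac12(1+Q-2R)$. With all functions evaluated at $X^TX$, we have $F\hat W_t=Fh_tF^{-1}W+Fg_tX^T\epsilon$. Therefore
$$R=\tfrac1d\operatorname{Tr}h_t,\qquad Q=\tfrac1d\|Fh_tF^{-1}\|^2+\sigma_\epsilon^2V,\qquad 2\mathcal L_G=B+\sigma_\epsilon^2V,\tag{1}$$
where the bias and variance are
$$B(t):=\tfrac1d\operatorname{Tr}[f_t\Sigma f_t\Sigma^{-1}],\qquad V(t):=\operatorname{Tr}[\Sigma\,g_th_t].$$

Almost surely $R$ increases strictly from $0$ to $\min(n,d)/d$, so it passes each intermediate value $r$ at a unique time $t(r)$. The trajectory is thus a graph over the $R$-axis. Its average over training sets is
$$\mathcal Q_F(r):=\mathbb E\,Q(t(r)),\qquad \mathcal L_F(r):=\tfrac12\big(1+\mathcal Q_F(r)-2r\big).$$
These functions depend on $F$ only through the ratios of its singular values.

*Remark:* By Eq. 1, $dR$ is the trace of the matrix that maps labels to fitted values, that is, the classical number of degrees of freedom. It can be computed without knowing the teacher.

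### 2.2 Main Results

**The ceiling.** Least squares on $p\le n-2$ of the coordinates of $z$ has alignment $p/d$ and mean error
$$\mathcal L_{\rm model}(p):=\frac12\Big[1-\frac pd+\Big(1-\frac pd+\sigma_\epsilon^2\Big)\frac{p}{n-p-1}\Big]\tag{2}$$
(Breiman & Freedman, 1983; Belkin et al., 2020). This is the model-wise double descent curve up to its peak. We use Eq. 2 for real $p$ as well.

**Theorem 2.1.** *Let $p$ be real with $0<p<d$ and $p\le n-2$. For every $F$, at the time $t(p/d)$,*
$$\mathbb EV\le\frac p{n-p-1},\qquad \mathbb EB\le\Big(1-\frac pd\Big)\frac{n-1}{n-p-1}.\tag{3}$$
*In particular,*
$$\mathcal L_F(p/d)\le\mathcal L_{\rm model}(p).$$
*If $p$ is an integer, all three bounds become equalities in the limit along any sequence of matrices with $\sigma_p/\sigma_{p+1}\to\infty$.*

See App. A.1 and A.2 for the proof.

*Remark:* The variance does not involve $W$. The first bound in Eq. 3 therefore applies to Gaussian linear regression with any signal and any covariance.

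**The whole region.** Let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Put $r_*:=\min(\alpha,1)$ and $\gamma:=\min(\alpha,1/\alpha)$. Let $\mu_\gamma$ be the Marchenko–Pastur law with ratio $\gamma$ and mean one. For $r\in(0,r_*)$, define $\tau$ by $r=r_*\int h_\tau\,d\mu_\gamma$, and set
$$Q_-(r):=\int(1-e^{-\tau s})^2\Big(r_*+\frac{\gamma\sigma_\epsilon^2}{s}\Big)\mu_\gamma(ds),\qquad Q_+(r):=r+\frac{r\,(1-r+\sigma_\epsilon^2)}{\alpha-r}.$$

**Theorem 2.2.** *Let $r\in(0,r_*)$.*

*(a) For any matrices $F_d$ and any times $t_d=t_d(X)$ such that $R(t_d)\to r$ in probability, $\liminf\mathbb EQ(t_d)\ge Q_-(r)$.*

*(b) Let $p_d$ be integers with $r_d:=p_d/d\to r$. Then*
$$\lim\,\inf_F\mathcal Q_F(r_d)=\lim\mathcal Q_I(r_d)=Q_-(r),\qquad \lim\,\sup_F\mathcal Q_F(r_d)=Q_+(r),$$
*where the limits are in $d$. If $Q_-(r)<q<Q_+(r)$, then for all large $d$ some bipartite $F$ with $p_d$ fast features has $\mathcal Q_F(r_d)=q$.*

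See App. A.4 and A.5 for the proof.

**A property of sample covariance spectra.** Let $\gamma\in(0,1]$, and let $\nu$ be a probability measure with compact support in $(0,\infty)$. Write $\mu_{\gamma,\nu}$ for the limiting spectral law of sample covariance matrices with population spectrum $\nu$ and dimension-to-sample ratio $\gamma$. Its upper quantiles are
$$x_\nu(q):=\inf\{x>0:\mu_{\gamma,\nu}((x,\infty))\le q\}.$$
Let $x_0(q)$ denote those of $\mu_\gamma$.

**Theorem 2.3.** *For all $0<q_1<q_2<1$,*
$$\frac{x_\nu(q_1)}{x_\nu(q_2)}\ \ge\ \frac{x_0(q_1)}{x_0(q_2)} .$$

See App. A.3 for the proof.

### 2.3 Sketch of derivations

**The ceiling.** Gaussian integration by parts writes the degrees of freedom as a weighted sum over sample eigenvectors. Each weight is at least $n-p-1$ times the corresponding weight in $V$, even after we account for the dependence of the stopping time on the data. A second integration by parts, over rotations of the eigenvectors, gives $\mathbb EB\le\mathbb E[(1-R)(1+V)]$. In words, unlearned signal costs no more than label noise of the same power.

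**The floor.** Theorem 2.3 implies that, at fixed $\operatorname{Tr}h_t$, the isotropic student has the smallest $\operatorname{Tr}h_t^2$. This controls the noiseless part of $Q$. For the variance, we show that along each eigenvector of the latent sample covariance, the anisotropic student behaves on average like an isotropic student stopped at a random time. Randomizing the time moves degrees of freedom toward small eigenvalues, where they cost more variance.

## 3 The Phase Diagram

### 3.1 The height of an epoch-wise peak

Take a bipartite $F$ with $p\le n-2$ fast features. As $\kappa\to\infty$, its trajectory meets the ceiling at $R=p/d$. This is the overfitted point called $B$ in Figure 3 of Pezeshki et al. (2021). By Theorem 2.1, no arrangement of scales does worse at that alignment. Moreover, the single family $F=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{d-1})$ meets the ceiling, as $\varepsilon\to0$, at every admissible integer $p$. One training run then reproduces the whole under-parameterized model-wise curve.

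Pezeshki et al. doubt that the interpolation threshold has an epoch-wise counterpart. An epoch-wise peak indeed need not occur near interpolation. Its largest possible height, however, is set by the same distance $n-p-1$ that governs the model-wise peak.

**Corollary 3.1.** *Let $d\ge2$ and $n\ge d+2$. The error $\mathcal L_F(r)$ is at most its initial value $\frac12$ for all $F$ and $r$ if and only if $n\ge d(1+\sigma_\epsilon^2)+1$.*

### 3.2 The depth of a second descent

Let $\mathcal L_*:=\inf_{0<r<r_*}\frac12(1+Q_-(r)-2r)$ be the limiting error of the optimally stopped student with $F=I$.

**Corollary 3.2.** *If $n/d\to\alpha$, then $\liminf\mathbb E\mathcal L_G(t_d)\ge\mathcal L_*$ for all matrices $F_d$ and all deterministic times $t_d$.*

This does not follow from Bayes optimality. With label noise, the Bayes rule is ridge regression on $z$, and gradient flow with $F=I$ falls short of it. The corollary shows that no choice of feature scales narrows the gap. Both corollaries are proved in App. A.6.

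## 4 Related Work and Discussion

Bodin & Macris (2023) express the limiting error of gradient flow for a given covariance by contour integrals, and exhibit multiple descents. Cheng (2026) proves non-asymptotic deterministic equivalents for such spectral filters under a stability condition. Kim et al. (2026) bound the risk of gradient descent up to constant factors. These works evaluate the error of a given problem. Our results solve the extremal problem over all covariances, with sharp constants.

Pezeshki et al. (2021) obtain their closed forms by replacing early stopping with a ridge penalty. For ridge regression, the asymptotic version of our question is easy. The standard formulas (see Bach, 2024) give
$$2\mathcal L_G+\sigma_\epsilon^2=\frac{1+\sigma_\epsilon^2-2R+R_2}{1-R_2/\alpha}$$
with a second moment $R_2\in[R^2,R]$, and the two endpoints give the two boundaries. This calculation suggested our theorems. It does not imply them, because the comparison between gradient flow and ridge loses a constant factor (Ali et al., 2019).

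The closest precedent for the floor is Amari et al. (2021). For $d>n$ and bounded spectra, they show that natural gradient descent, which corresponds to $F=I$, minimizes the variance at convergence. They also treat the bias alone, both at convergence and under optimal stopping. Theorem 2.2 covers every stage of training, every noise level and every aspect ratio. Wu & Xu (2020) find optimal weighted ridge penalties. Heckel & Yilmaz (2021) show that suitable step sizes can remove epoch-wise double descent.

Luan et al. (2021) and Patil et al. (2024) define out-of-sample notions of degrees of freedom. The first bound in Eq. 3 shows that, for Gaussian gradient flow, the classical notion already controls the out-of-sample variance.

Our integrations by parts follow the method of Stein (1981) and Haff (1979). Theorem 2.3 is a comparison in the star order. It is a free multiplicative analogue of the fact that adding an independent variable disperses a log-concave law (Lewis & Thompson, 1981). Its proof starts from the boundary equations of Silverstein & Choi (1995). Lemma A.5 is a finite-dimensional substitute for the subordination theorem of Biane (1998), which motivated it.

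**Limitations.** The floor is asymptotic, and we do not know whether $\mathcal Q_F\ge\mathcal Q_I$ holds at every finite size. We characterize the points that mean trajectories can reach, which leaves open which whole curves occur. The proofs use Gaussian inputs, and the bias bounds use an isotropic teacher. Weight decay, stochastic gradients and nonlinear networks are not treated.

## A Technical Proofs

### A.1 The ceiling (Eq. 3)

Let $(\lambda_i,v_i)_{i\le d}$ be the eigenpairs of $X^TX$, and put $\delta_i:=v_i^T\Sigma v_i>0$. To obtain a smooth stopping time, fix $\eta>0$ and define $T=T(X)$ by
$$\operatorname{Tr}h_T(X^TX)+\eta T=p.$$
Write $f_i,g_i,h_i$ for the values of $f_T,g_T,h_T$ at $\lambda_i$. Then $0<T\le p/\eta$, $\sum_ih_i\le p$ and $V(T)=\sum_i\delta_ig_ih_i$. By the implicit function theorem, $T$ is smooth, with
$$\nabla_XT=-\frac{2T\,Xf_T(X^TX)}{\eta+\sum_j\lambda_jf_j}.$$

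**Variance.** Let $Y(X):=Xg_T(X^TX)=X\int_0^Te^{-uX^TX}du$. This map and its first derivatives grow at most polynomially. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, so Gaussian integration by parts gives
$$p\ge\mathbb E\operatorname{Tr}X^TY=\mathbb E\sum_{k,l}\Sigma_{kl}C_{kl},\qquad C_{kl}:=\sum_{a=1}^n\frac{\partial Y_{ak}}{\partial X_{al}}.\tag{4}$$

Since $Y(XO)=Y(X)O$ for orthogonal $O$, we may compute $C$ in the eigenbasis of $X^TX$. In that basis, at fixed $T$, a perturbation $E$ of $X^TX$ changes $g_T(X^TX)_{jk}$ by $g[\lambda_j,\lambda_k]E_{jk}$ to first order. Here $g[\cdot,\cdot]$ is the divided difference of $g_T$. Differentiating the factor $X$, the argument $X^TX$ and the time $T$ in turn shows that $C$ is diagonal, with entries
$$c_k=ng_k+\Big(2\lambda_kg_T'(\lambda_k)+\sum_{j\ne k}\lambda_j\,g[\lambda_j,\lambda_k]\Big)-2Tf_k\,\frac{\lambda_kf_k}{\eta+\sum_j\lambda_jf_j}.$$

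The last fraction is at most one, and $\lambda_kg_T'(\lambda_k)=Tf_k-g_k$. Also,
$$\frac1{g_T(\lambda)}=\lambda+\frac{\lambda}{e^{T\lambda}-1},$$
and the second term is decreasing. The divided differences of $1/g_T$ are therefore at most one, which means $g[\lambda_j,\lambda_k]\ge-g_jg_k$. Hence
$$c_k\ge g_k\Big(n-2-\sum_{j\ne k}h_j\Big)\ge g_k\,(n-2-p+h_k)\ge(n-p-1)\,g_kh_k,$$
where the last step uses $n-2-p\ge0$ and $h_k\le1$. The right side of Eq. 4 equals $\mathbb E\sum_k\delta_kc_k$, so
$$\mathbb EV(T)\le\frac p{n-p-1}.\tag{5}$$

**Bias.** Choose $(v_1,\dots,v_d)$ uniformly among the orthonormal eigenbases, with the eigenvalues $\lambda=(\lambda_i)$ in decreasing order. When $\Sigma=I$, this basis is Haar distributed and independent of $\lambda$. By a change of Gaussian density, for general $\Sigma$ its conditional density given $\lambda$, with respect to Haar measure, is proportional to
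$$\exp\Big(-\frac12\sum_k\lambda_k\,v_k^T\Sigma^{-1}v_k\Big).$$

For $i\ne j$, consider the rotation with $\dot v_i=v_j$ and $\dot v_j=-v_i$. Under it, $v_i^T\Sigma v_j$ has derivative $\delta_j-\delta_i$, and the log-density has derivative $-(\lambda_i-\lambda_j)v_i^T\Sigma^{-1}v_j$. Put $\Omega_{ij}:=(v_i^T\Sigma v_j)(v_i^T\Sigma^{-1}v_j)$. Invariance of Haar measure gives
$$(\lambda_i-\lambda_j)\,\mathbb E[\Omega_{ij}\mid\lambda]=-\mathbb E[\delta_i-\delta_j\mid\lambda].$$

The matrix $\Omega$ is symmetric and its rows sum to one. Therefore
$$dB(T)=\sum_{i,j}f_if_j\Omega_{ij}=\sum_if_i^2-\sum_{\lambda_i>\lambda_j}(h_i-h_j)^2\,\Omega_{ij}.$$
Since $T$ is a function of $\lambda$, it follows that
$$\mathbb E[dB(T)\mid\lambda]=\sum_if_i^2+\sum_{\lambda_i>\lambda_j}\frac{(h_i-h_j)^2}{\lambda_i-\lambda_j}\,\mathbb E[\delta_i-\delta_j\mid\lambda].$$

For $\lambda_i>\lambda_j$ we have $0\le h_i-h_j\le h_if_j$. We also have $(h_i-h_j)/(\lambda_i-\lambda_j)\le g_i$, because $g_T$ is decreasing. Drop the terms $-\delta_j$ and use $\sum_if_i^2\le\sum_if_i=d(1-R)$ to obtain
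$$\mathbb EB(T)\le\mathbb E\big[(1-R(T))(1+V(T))\big].\tag{6}$$

**Removing $\eta$.** As $\eta\downarrow0$, $T\uparrow t(p/d)$ almost surely. The variance increases with time, so monotone convergence in Eq. 5 gives the first bound in Eq. 3. Fatou's lemma on the left of Eq. 6 and dominated convergence on the right give the second. ∎

### A.2 Sharpness of the ceiling

Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian, and let $M:=\Sigma G^Tg_t(XX^T)$. Then
$$V=\|M\|^2,\qquad dB=\|I-MG\|^2,\qquad GM=h_t(XX^T).\tag{7}$$

After a rotation and a rescaling, $\Sigma$ is diagonal and ordered, its first $p$ entries are at least $1$, and its next entry is $\varepsilon\to0$. Split $G=(G_1,G_2)$ after column $p$, and split $M$ into the corresponding row blocks $M_1,M_2$. Fix a generic $G$ and put $t=t(p/d)$.

For some $c=c(G)>0$ we have $\lambda_p\ge c$ and $\lambda_{p+1}\ge c\varepsilon$. Thus $p\ge p\,h_t(c)+h_t(c\varepsilon)$. This forces $\varepsilon t\to0$, since otherwise the right side would exceed $p$ along a subsequence. As $g_t\le t$, we get $M_2\to0$.

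Let $\Pi$ be the orthogonal projection onto the range of $G_1$. Since $h_t(\lambda)\le t\lambda$,
$$(I-\Pi)\,h_t(XX^T)\,(I-\Pi)=O(\varepsilon t).$$
Together with $0\preceq h_t(XX^T)\preceq I$ and $\operatorname{Tr}h_t(XX^T)=p=\operatorname{rank}\Pi$, this gives $h_t(XX^T)\to\Pi$. By Eq. 7, $M_1$ converges to the pseudoinverse $G_1^+$. Consequently
$$V\to\|G_1^+\|^2,\qquad dB\to d-p+\|G_1^+G_2\|^2 .$$
The inverse Wishart mean gives $\mathbb E\|G_1^+\|^2=p/(n-p-1)$, and $G_2$ is independent of $G_1$. Fatou's lemma now provides lower bounds matching Eq. 3. This completes the proof of Theorem 2.1. ∎

### A.3 The spread of sample covariance spectra (Theorem 2.3)

Write $\mu=\mu_{\gamma,\nu}$, and let $\langle\cdot\rangle$ denote the average over $s\sim\nu$. The law $\mu$ has no atom at zero, because $\gamma\le1$ and $\nu$ is supported away from zero. For $z$ in the upper half-plane, define $\xi(z)$ in the upper half-plane by
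$$-\frac1\xi=-\frac{1-\gamma}{z}+\gamma\int\frac{\mu(d\lambda)}{\lambda-z}.$$

We use two published facts. First (Silverstein, 1995), the sample spectral distribution converges almost surely to $\mu$ whenever the population one converges to $\nu$, and
$$w:=\frac z\xi=1+\gamma\Big\langle\frac s{\xi-s}\Big\rangle.\tag{8}$$
Second (Silverstein & Choi, 1995), $-1/\xi$ extends continuously to $(0,\infty)$, where $\mu$ has the continuous density $\mu'(x)=\operatorname{Im}(-1/\xi(x))/(\gamma\pi)$.

**Step 1: angular coordinates.** With principal logarithms,
$$\gamma\int\log(1-\lambda/z)\,\mu(d\lambda)=\gamma\langle\log(1-s/\xi)\rangle-\log w+w-1.\tag{9}$$
Indeed, both sides vanish at $i\infty$, and by Eq. 8 both have derivative $(w-1)/z$.

Fix $x>0$ with $\mu'(x)>0$, and put $q:=\mu((x,\infty))\in(0,1)$ and $y:=x\mu'(x)$. In the triangle with vertices $0,s,\xi(x)$, let $\psi$ be the angle at $0$ and let $\theta=\theta(s)\in(0,\pi-\psi)$ be the angle at $\xi(x)$. The law of sines gives
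$$\frac s{\xi-s}=\frac{\sin\theta}{\sin\psi}\,e^{-i(\theta+\psi)}.$$

Let $\Gamma(u):=u-\sin u\cos u$. Take imaginary parts, as $z\to x$, in the identity $z=\xi+\gamma\langle s\rangle+\gamma\langle s^2/(\xi-s)\rangle$, in Eq. 8 and in Eq. 9. Using $\operatorname{Im}w=-\gamma\pi y$ and $\arg w=-\psi$, we obtain respectively
$$\sin^2\psi=\gamma\langle\sin^2\theta\rangle,\qquad \gamma\pi y=\sin\psi\cos\psi+\gamma\langle\sin\theta\cos\theta\rangle,\qquad \gamma\pi q=\Gamma(\psi)+\gamma\langle\Gamma(\theta)\rangle.\tag{10}$$
The first equation forces $\psi<\pi/2$, since otherwise $\sin\theta<\sin\psi$ for every $s$.

Let $\theta_0,\psi_0,y_0$ be the same quantities for $\mu_\gamma$ at the point $x_0(q)$. They satisfy Eq. 10 with the same $q$ and no averaging. We will show that $y\le y_0$.

**Step 2: $\psi\le\pi-\theta_0$.** Suppose not. Then $\psi_0<\pi-\theta_0<\psi<\pi/2$, and so $\gamma=\sin^2\psi_0/\sin^2\theta_0<1$.

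Define $\Psi$ on $[0,1]$ by $\Psi(\sin^2u)=\Gamma(u)$ for $0\le u\le\pi/2$. It is strictly convex, because $\Psi'(\sin^2u)=\tan u$. Moreover $\Gamma(u)\ge\Psi(\sin^2u)$ on all of $[0,\pi]$. Put $a=\sin^2\psi$. By $\Gamma(\pi-\theta)=\pi-\Gamma(\theta)$ and Jensen's inequality,
$$\gamma\pi(1-q)=\gamma\langle\Gamma(\pi-\theta)\rangle-\Gamma(\psi)\ge\gamma\Psi(a/\gamma)-\Psi(a).$$
Since $\pi-\theta_0<\pi/2$, the same relation holds with equality for $a_0=\sin^2\psi_0<a$. But the right side is strictly increasing in $a$ when $\gamma<1$. This is a contradiction.

**Step 3: $y\le y_0$.** Define
$$k_1(\theta):=-\int_{\theta_0}^\theta\sin(u+\psi_0)\sin(u-\theta_0)\,du,\qquad k_2(\psi):=-\int_{\psi_0}^\psi\sin(u+\theta_0)\sin(u-\psi_0)\,du .$$
These are the increments, from $\theta_0$ to $\theta$ and from $\psi_0$ to $\psi$, of
$$\sin\theta_0\sin\psi_0\,\sin u\cos u-\tfrac12\cos(\theta_0+\psi_0)\,\Gamma(u)\mp\tfrac12\sin(\psi_0-\theta_0)\sin^2u,$$
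with the upper sign for $k_1$. By Eq. 10, the terms in $\Gamma$ and in $\sin^2$ cancel in the following combination:
$$\gamma\langle k_1(\theta)\rangle+k_2(\psi)=\gamma\pi\sin\theta_0\sin\psi_0\,(y-y_0).\tag{11}$$

The signs of the integrands show that $k_1\le0$ on $[0,\pi-\psi_0]$, that $k_2\le0$ on $[0,\pi-\theta_0]$, and that $k_2$ increases on $[0,\psi_0]$. By Step 2, $k_2(\psi)\le0$.

We claim that $k_1(\theta)\le-k_2(\psi)$ for every $\theta\in(0,\pi-\psi)$. This is clear if $\theta\le\pi-\psi_0$. Otherwise $\psi<\pi-\theta<\psi_0$, and the substitution $u\mapsto\pi-u$ gives
$$k_1(\theta)=k_1(\pi-\psi_0)-k_2(\pi-\theta)\le-k_2(\psi).$$
The left side of Eq. 11 is therefore at most $(1-\gamma)k_2(\psi)\le0$.

**Step 4: integration.** We have shown that $x\mu'(x)\le y_0(q(x))$ whenever $0<q(x)<1$. Hence
$$\log\frac{x_0(q_1)}{x_0(q_2)}=\int_{q_1}^{q_2}\frac{dq}{y_0(q)}=\int_{x_\nu(q_2)}^{x_\nu(q_1)}\frac{\mu'(x)\,dx}{y_0(q(x))}\le\log\frac{x_\nu(q_1)}{x_\nu(q_2)}.\qquad∎$$

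**Lemma A.1.** *If $\int h_1\,d\mu_{\gamma,\nu}=\int h_\tau\,d\mu_\gamma$, then $\int h_1^2\,d\mu_{\gamma,\nu}\ge\int h_\tau^2\,d\mu_\gamma$.*

*Proof.* Let $a(q)=h_1(x_\nu(q))$ and $b(q)=h_1(\tau x_0(q))$. By Theorem 2.3, $x_\nu/x_0$ is nonincreasing. So there is a $q_*$ such that $a\ge b$ before $q_*$ and $a\le b$ after it. Since $b$ is decreasing and $\int_0^1(a-b)=0$,
$$\int_0^1(a^2-b^2)\ge2\int_0^1b\,(a-b)=2\int_0^1\big(b-b(q_*)\big)(a-b)\ge0.\qquad∎$$

### A.4 The floor (Theorem 2.2(a))

Put $m=\min(n,d)$ and $N=\max(n,d)$, so that $m/d\to r_*$ and $m/N\to\gamma$. Below, $S$ is the sample covariance of $N$ standard Gaussian vectors in $\mathbb R^m$. Its spectral law tends to $\mu_\gamma$.

**Lemma A.2.** *One can realize $S$ together with an independent positive definite matrix $P$ so that, with $K:=S^{1/2}PS^{1/2}$ and $H_t:=h_t(K)$, for all $t$,*
$$R(t)=\frac1d\operatorname{Tr}H_t,\qquad Q(t)\ge\frac1d\operatorname{Tr}H_t^2+\frac{\sigma_\epsilon^2}N\operatorname{Tr}[H_t^2S^{-1}].\tag{12}$$
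*If $\Sigma=I/N$, then $P=I$ and equality holds.*

*Proof.* In both cases below, $K$ has the nonzero eigenvalues of $X^TX$. The formula for $R$ and the first term of the bound then follow from Eq. 1 and $\|A\|^2\ge\operatorname{Tr}A^2$. It remains to bound $V$.

If $n\ge d$, take $S=G^TG/N$, $P=N\Sigma$ and $J=S^{1/2}P^{1/2}$. Then $X^TX=J^TJ$, $K=JJ^T$ and $N\Sigma=J^TS^{-1}J$. This gives $NV=\operatorname{Tr}[H_t^2S^{-1}]$.

If $n<d$, take $S=GG^T/N$ and $O=(GG^T)^{-1/2}G$. The matrix $O$ has orthonormal rows and is independent of $S$. With $P=NO\Sigma O^T$ we have $K=XX^T$, and Eq. 7 gives
$$V\ge\|OM\|^2=\operatorname{Tr}[H_t^2S^{-1}]/N.$$
When $\Sigma=I/N$, the columns of $M$ lie in the row space of $O$, so equality holds. ∎

Let $\rho:=r/r_*=\int h_\tau\,d\mu_\gamma$. Call a deterministic $P$ *calibrated* if $\mathbb E\operatorname{Tr}H_1=\rho m$. Every $P$ has exactly one calibrated positive multiple.

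The matrix $K$ has the spectrum of $P^{1/2}SP^{1/2}$, which is a sum of $N$ independent positive semidefinite rank-one terms. By interlacing, resampling one term changes $\operatorname{Tr}H_1$ by at most one. The Efron–Stein inequality then gives, for every deterministic $P$,
$$\operatorname{Var}(\operatorname{Tr}H_1)\le N.\tag{13}$$

**Lemma A.3.** *Uniformly over calibrated $P$, $\ \frac1m\mathbb E\operatorname{Tr}H_1^2\ge\int h_\tau^2\,d\mu_\gamma-o(1)$.*

*Proof.* Take any sequence of calibrated matrices along which the left side converges, say to $\ell$. Fix $b>1$ and clip the eigenvalues: $P'=\max(P,1/b)$ and $P''=\min(P',b)$. The corresponding matrices $K',K''$ satisfy
$$K\preceq K'\preceq K+S/b,\qquad K'^{-1}\preceq K''^{-1}\preceq K'^{-1}+S^{-1}/b .$$

Let $u(x)=x/(1+x)$, so that $u(1/x)=1-u(x)$. For $A,E\succeq0$ we have $\operatorname{Tr}u(A+E)\le\operatorname{Tr}u(A)+\operatorname{Tr}u(E)$, because $(I+A+E)^{-1}$ is dominated by both $(I+A)^{-1}$ and $(I+E)^{-1}$. With monotonicity of ordered eigenvalues, this gives
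$$\frac1m\sum_i\big|u(\lambda_i(K))-u(\lambda_i(K''))\big|\le\frac1m\operatorname{Tr}\big[u(S/b)+u(S^{-1}/b)\big].$$
The mean of the right side converges to a number $\varepsilon_b$. Since $\mu_\gamma$ has no atom at zero, $\varepsilon_b\to0$ as $b\to\infty$.

As a function of $u(x)$, the quantity $h_1(x)$ is Lipschitz with constant $4/e<2$. Pass to a subsequence on which the spectral law of $P''$ converges, say to $\nu$. Then
$$\Big|\int h_1\,d\mu_{\gamma,\nu}-\rho\Big|\le2\varepsilon_b,\qquad \Big|\int h_1^2\,d\mu_{\gamma,\nu}-\ell\Big|\le4\varepsilon_b .$$
Define $\tau_b$ by $\int h_{\tau_b}\,d\mu_\gamma=\int h_1\,d\mu_{\gamma,\nu}$. Lemma A.1 gives $\ell\ge\int h_{\tau_b}^2\,d\mu_\gamma-4\varepsilon_b$. Finally, $\tau_b\to\tau$ as $b\to\infty$. ∎

**Lemma A.4.** *Let $A\succeq0$ with $A_{11}>0$. For $s\ge0$, let $A(s)$ be obtained by multiplying the first row and the first column of $A$ by $\sqrt s$. There is a random variable $L\ge0$ such that $(e^{-A(s)})_{11}=\mathbb Ee^{-sL}$ for all $s\ge0$.*

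*Proof.* Write $A=\begin{pmatrix}a&b^T\\ b&C\end{pmatrix}$, where we may take $C=\operatorname{diag}(c_k)$. For $z>0$, the Schur complement formula gives $(z+A(s))^{-1}_{11}=1/(z+s\beta(z))$, where
$$\beta(z)=a-b^T(z+C)^{-1}b=(a-b^TC^+b)+\sum_{c_k>0}\frac{b_k^2}{c_k}\,\frac z{z+c_k}.$$
All coefficients are nonnegative, so $\beta$ is a nonzero complete Bernstein function. Then $\omega(z):=z/\beta(z)$ is one too, and it is the Laplace exponent of a possibly killed subordinator (Schilling et al., 2012, Proposition 7.1 and Chapter 5). The drift of this subordinator is $1/a>0$, so its first passage time $L_t$ above level $t$ is continuous in $t$.

At an independent exponential level of rate $z$, the passage time is exponential with rate $\omega(z)$. Therefore
$$\int_0^\infty e^{-zt}\,\mathbb Ee^{-sL_t}\,dt=\frac{\omega(z)}{z(\omega(z)+s)}=\frac1{z+s\beta(z)}=\int_0^\infty e^{-zt}\,(e^{-tA(s)})_{11}\,dt .$$
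By uniqueness of Laplace transforms, $L=L_1$ has the required property. ∎

**Lemma A.5.** *Uniformly over calibrated $P$, $\ \mathbb E\operatorname{Tr}\big[g_\tau(S)(e^{-K}-e^{-\tau S})\big]\le o(m)$.*

*Proof.* Write $S=UDU^T$, where $D=\operatorname{diag}(s_1,\dots,s_m)$ and $U$ is Haar and independent of $D$. Condition on $D$, and put
$$\varphi_i:=\mathbb E_U\big(\exp(-D^{1/2}U^TPUD^{1/2})\big)_{ii},\qquad\Delta_i:=\varphi_i-e^{-\tau s_i}\in[-1,1].$$
We must bound the mean of $\Xi:=\sum_ig_\tau(s_i)\Delta_i$. By calibration, Eq. 13 and the definition of $\tau$, we have $\mathbb E|\sum_i\Delta_i|=o(m)$ uniformly in $P$.

*Deleting one coordinate.* Let $\varphi_i^{(j)}$ be $\varphi_i$ with $s_j$ replaced by zero. This replacement changes $(I+D^{1/2}U^TPUD^{1/2})^{-1}$ by a matrix of rank at most two and operator norm at most one. The exponential is a $(4/e)$-Lipschitz function of this resolvent. Scalar Lipschitz constants carry over to symmetric matrices in the Frobenius norm, so
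$$\sum_i(\varphi_i-\varphi_i^{(j)})^2\le2(4/e)^2<5.$$
By Cauchy–Schwarz, the numbers $e_{ij}:=|\varphi_i-\varphi_i^{(j)}|+|\varphi_j-\varphi_j^{(i)}|$ satisfy $\sum_{i\ne j}e_{ij}\le5m^{3/2}$.

*Comparing two coordinates.* The law of $U^TPU$ is invariant under exchanging $i$ and $j$. Hence $\varphi_i^{(j)}=\Phi(s_i)$ and $\varphi_j^{(i)}=\Phi(s_j)$ for one and the same function $\Phi$. By Lemma A.4, $\Phi$ is a mixture of Laplace transforms of probability measures. If $s_i>s_j$, Jensen's inequality gives $\Phi(s_i)\ge\Phi(s_j)^{s_i/s_j}$. So $\Phi(s_j)>e^{-\tau s_j}$ and $\Phi(s_i)<e^{-\tau s_i}$ cannot both hold. In terms of positive and negative parts,
$$\Delta_j^+\Delta_i^-\le\min(\Delta_j^+,\Delta_i^-)\le e_{ij}\qquad\text{whenever }s_i>s_j .$$

*Summing.* Let $\Delta_\pm:=\sum_i\Delta_i^\pm$. Since $g_\tau$ is decreasing with values in $(0,\tau]$,
$$\Delta_+\Xi=\sum_{i,j}\Delta_j^+\Delta_i^-\big(g_\tau(s_j)-g_\tau(s_i)\big)+(\Delta_+-\Delta_-)\sum_jg_\tau(s_j)\Delta_j^+\le5\tau m^{3/2}+\tau\Delta_+\Big|\sum_i\Delta_i\Big| .$$
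We also have $\Xi\le\tau\Delta_+$. Use the first bound when $\Delta_+\ge\sqrt5\,m^{3/4}$ and the second otherwise. In both cases
$$\Xi\le\tau\Big(\sqrt5\,m^{3/4}+\Big|\sum_i\Delta_i\Big|\Big),$$
and the right side has mean $o(m)$. ∎

**Proof of Theorem 2.2(a).** Apply Lemma A.2. Replace $P$ by its calibrated multiple, and rescale $t_d$ so that $H:=H_{t_d}$ is unchanged. The matrix $P$ remains independent of $S$, so Eq. 13 and Lemmas A.3 and A.5 apply conditionally on $P$.

The matrices $H_t$ increase with $t$, so $\|H-H_1\|_1=|\operatorname{Tr}H-\operatorname{Tr}H_1|$. Both traces, divided by $m$, are bounded and tend to $\rho$ in probability. Thus $\mathbb E\|H-H_1\|_1=o(m)$. Lemma A.3 now gives
$$\liminf\tfrac1m\mathbb E\operatorname{Tr}H^2\ge\int h_\tau^2\,d\mu_\gamma.$$

Expanding $\|S^{-1/2}(H-h_\tau(S))\|^2\ge0$ gives
$$\operatorname{Tr}[H^2S^{-1}]\ge\operatorname{Tr}[g_\tau(S)h_\tau(S)]-2\operatorname{Tr}\big[g_\tau(S)(h_\tau(S)-H)\big].$$
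Replacing $H$ by $H_1$ in the last trace changes it by at most $\tau\|H-H_1\|_1$. Since $h_\tau(S)-H_1=e^{-K}-e^{-\tau S}$, Lemma A.5 gives
$$\liminf\tfrac1m\mathbb E\operatorname{Tr}[H^2S^{-1}]\ge\int g_\tau h_\tau\,d\mu_\gamma.$$
Substituting both bounds in Eq. 12 yields $\liminf\mathbb EQ(t_d)\ge Q_-(r)$. ∎

### A.5 Filling the region (Theorem 2.2(b))

Theorem 2.1 gives $\sup_F\mathcal Q_F(r_d)\to Q_+(r)$. Part (a), applied to near-minimizers, gives $\inf_F\mathcal Q_F(r_d)\ge Q_-(r)-o(1)$.

**The floor is attained.** Take $\Sigma=I/N$, so that $K=S$ and Eq. 12 is an equality. Write $t_I$ for the time $t(r_d)$ in this case. By the Marchenko–Pastur law, $t_I\to\tau$ and $Q(t_I)\to Q_-(r)$ in probability. Since $Q(t_I)\le1+\sigma_\epsilon^2t_I$, convergence of the means follows once $t_I$ is bounded in $L^2$.

Fix $\rho<\rho'<\rho''<1$, and let $k=\lfloor\rho'm\rfloor$ and $k'=\lfloor\rho''m\rfloor$. Let $s_k$ be the $k$-th largest eigenvalue of $S$, and let $S'$ be the leading $k'\times k'$ block of $S$. For large $d$, the inequality $k\,h_{t_I}(s_k)\le p_d$ and interlacing give
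$$t_I\le\frac C{s_k}\le\frac{C\operatorname{Tr}S'^{-1}}{k'-k}$$
with a constant $C$. Each diagonal entry of $S'^{-1}$ has the law of $N/\chi^2_{N-k'+1}$, which is bounded in $L^2$ for large $d$. Hence $\mathcal Q_I(r_d)\to Q_-(r)$.

**Intermediate values.** Fix a large $d$, and let $\Sigma=\operatorname{diag}(\kappa^2I_{p_d},I_{d-p_d})/N$ with $\kappa\ge1$. For fixed $G$, the eigenvalues of $XX^T$ increase with $\kappa$, so $t(r_d)\le t_I$. The quantity $Q(t(r_d))$ is continuous in $\kappa$, and by Eq. 1 it is at most $\kappa^2(1+\sigma_\epsilon^2t_I)$. By dominated convergence, its mean is continuous in $\kappa$. This mean equals $\mathcal Q_I(r_d)$ at $\kappa=1$, and by Theorem 2.1 it tends to $\sup_F\mathcal Q_F(r_d)$ as $\kappa\to\infty$. The intermediate value theorem finishes the proof. ∎

### A.6 Proofs of the corollaries

**Corollary 3.1.** Eq. 2 can be rearranged as
$$2\mathcal L_{\rm model}(p)-1=\frac{p\,\big(d(1+\sigma_\epsilon^2)+1-n\big)}{d\,(n-p-1)}.$$
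If $n\ge d(1+\sigma_\epsilon^2)+1$, the bound of Theorem 2.1 gives $\mathcal L_F\le\frac12$. Otherwise, sharpness at $p=1$ gives an $F$ with $\mathcal L_F(1/d)>\frac12$. ∎

**Corollary 3.2.** Applying the argument for Eq. 13 to the rows of $X$ gives $\operatorname{Var}R(t_d)\le n/d^2$. After passing to a subsequence, we may therefore assume that $R(t_d)\to r\in[0,r_*]$ in probability.

If $0<r<r_*$, apply Theorem 2.2(a). If $r=0$, use $\mathcal L_G\ge\frac12-R$ and $\mathcal L_*\le\frac12$.

If $r=r_*$, fix $r'\in(0,r_*)$. The lower bound in Eq. 12 increases with $t$, so the proof of Theorem 2.2(a), applied at the time $\min(t_d,t(r'))$, gives $\liminf\mathbb EQ(t_d)\ge Q_-(r')$. Hence $\liminf\mathbb E\mathcal L_G(t_d)\ge\mathcal L_*-(r_*-r')$. Letting $r'\uparrow r_*$ completes the proof. ∎
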